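# An Approximate Max-Flow Min-Cut Theorem for Potential-Based Networks with Compressors and Control Valves

Claude

*Autonomous unpublished manuscript*

Cut inequalities give necessary conditions for a gas network to transport a prescribed demand. We prove a converse for steady-state potential-based networks with compressors, in which all nodes share one potential range and every arc may be throttled or closed.

Our inequalities are linear in the design variables and can be separated over all terminal sets by minimum cut computations. Suppose that no flow leaving a compressor can return to it, and that every compressor can add a constant fraction of the potential range. Then the maximum flow between two nodes equals the minimum cut value up to a polylogarithmic factor, however many compressors lie in series. Such a flow can be found in randomized polynomial time. The result extends to many entries and exits if the demands have polynomially bounded ratios and each may change by a small constant fraction.

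For recirculating or weak compressors we bound the additional loss, and we give examples showing that this loss occurs. Even without such compressors, no constant factor is possible.

## 1 Introduction

Kroner and Joormann [17] study valid inequalities for the expansion of potential-based networks that contain compressors. In such a network, the flow $f_a$ on a pipe $a=(i,j)$ is tied to the potentials at its ends by

$$\pi_i-\pi_j=\beta_a\operatorname{sign}(f_a)|f_a|^r,$$

where $r=2$ for gas. A compressor admits flow in one direction only and may add up to $\gamma_a$ to the potential. All potentials must stay in a range of width $\Pi$. Following the work of Börner et al. [4] on passive networks, Kroner and Joormann place a sequence of nested, arc-disjoint cuts between two node sets. They then compare the potential needed to cross these cuts with the potential available.

Their inequalities can certify that a design is too weak. The reverse question is left open: *if no cut rules out a design, can the design transport the demand, or at least a sizable part of it?* For classical flows, the max-flow min-cut theorem gives the answer. With compressors there is a new obstacle. Different flow paths want different potentials at the same node, and resolving these conflicts in one pressure zone may cost a fraction of the flow. On a long route such losses multiply.

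We show that this accumulation can be avoided. Throughout, $r\ge1$ is fixed, all potentials lie in $[0,\Pi]$, and arcs may be throttled or closed. Let $N$ be the number of nodes and arcs. Two parameters, defined in Section 3, describe the compressors:

- $\kappa\ge1$ compares $\Pi$ with the smallest maximal boost $\gamma_a$.
- $\rho\ge 1$ measures recirculation. It equals $1$ if flow leaving a compressor can never return to it. The pipes may form arbitrary meshes.

Our results are as follows.

1. We introduce *level-cut inequalities*, a variant of the inequalities in [4, 17] in which the cuts may overlap and compressors enter with their capacity. They are valid with and without valves. Those with at most $2|V|+2$ levels can be separated, over all terminal sets, by $2|V|+2$ minimum cut computations.

2. We prove that these inequalities are approximately sufficient. For one entry and one exit, the maximum flow value $F^*$ and the minimum cut value $\mathrm{MC}$ satisfy
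$$F^*\le \mathrm{MC}\le O\big((\kappa\rho)^{1/r}\log^{4+7/r}N\big)\,F^*.$$
The factor does not depend on the resistances or on the number of compressors in series. The proof gives a randomized polynomial-time algorithm in the real-number model. Theorem 5.8 treats any number of entries and exits. There, each demand may change by a relative amount $\varepsilon$, and the bounds also depend on $\varepsilon$ and on the spread of the demands.

3. The ratio $\mathrm{MC}/F^*$ can be $\Omega(\log^{1/r}N)$ even if $\kappa=\rho=1$. The exponent $1/r$ cannot be lowered for either $\kappa$ or $\rho$.

Sufficiency uses control valves, which the model in [17] does not contain. We do not prove it for networks without them. On pipes, however, throttling can be confined to a set that carries only an $\varepsilon$-fraction of the flow entering each zone.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 introduces the inequalities and their separation. Section 5 proves sufficiency, and Section 6 gives the lower bounds.

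## 2 Related Work

Existence and uniqueness of passive potential-based flows go back to Birkhoff and Diaz [3]. Groß et al. [11] identify easy and hard flow problems in this model. Misra et al. [21] study maximum throughput with additive compressors. They obtain solutions from a local method and bounds from a mixed-integer convex relaxation that, like our model, permits excess pressure drop. They compare the two numerically. Borraz-Sánchez et al. [5] and Humpola et al. [12] develop relaxations and valid inequalities for gas network expansion. Chan et al. [6] give approximation guarantees for passive two-terminal design with $r=1$.

Closest to our work are the cut inequalities of Börner et al. [4] and of Kroner and Joormann [17]. The former can be separated over all terminal sets but require a passive network. The latter allow compressors and are separated for fixed terminal sets. Neither paper proves sufficiency. For passive two-terminal networks, an exact duality is classical; see Duffin [7] for $r=1$. We know of no earlier polylogarithmic flow-cut gap, or polylogarithmic approximation of the throughput, for meshed networks with arbitrarily many compressors in series.

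The statement of our theorem is modeled on that of Leighton and Rao [18]. Losses that accumulate over stages are also a theme in the theory of relay networks [2, 16].

Our proof borrows several ideas.

- The separation graph is Ishikawa's construction [13], which is also used in [17].
- The threshold rounding in Section 5.1 combines the Hopf–Lax formula with the truncation argument behind Maz'ya's capacitary inequalities [19].
- Clusters with well-connected boundaries come from Räcke [22] and Goranci et al. [10].
- Random signs followed by a repair of flow conservation appear in Eulerian sparsification [14]. Our repair uses Räcke's oblivious routing [23].
- Level-set arguments that bound potentials in expanders appear in [1, 15].

## 3 Preliminaries

Let $G=(V,A)$ be a directed multigraph without loops, with pipes $A^p$ and compressors $A^c$. Put $n:=|V|$, $N:=|V|+|A|$ and $p:=1+1/r\in(1,2]$. Arc $a$ has conductance $\mu_a:=\beta_a^{-1/r}$. A compressor has maximal boost $\gamma_a>0$, and we set $\gamma_a:=0$ for pipes.

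A *design* is a vector $z\in\mathbb R^A_{\ge0}$. It installs conductance $z_a\mu_a$ on arc $a$. This covers binary designs and their fractional relaxations. Let $b\ne0$ be a balance vector with $\sum_v b_v=0$, and let $b^+$ and $b^-$ be its positive and negative parts. We write

$$F:=b^+(V),\qquad B:=F/\min\{|b_v|:b_v\ne0\}.$$

**Definition 3.1 (Carrying a demand).** A design $z$ *carries* $b$ if there are $f\in\mathbb R^A$ and $\pi\in[0,\Pi]^V$ with the following properties. The net outflow of $f$ at each node $v$ is $b_v$. We have $f_a\ge0$ on compressors. Every arc $a$ whose flow is nonzero and runs from $i$ to $j$ satisfies

$$|f_a|^r\le (z_a\mu_a)^r(\pi_i-\pi_j+\gamma_a).\tag{1}$$

An arc without flow is *closed*. A pipe with flow is *open* if (1) holds with equality, and *throttled* otherwise. Throttling corresponds to a control valve or to a narrower pipe. On a compressor, slack in (1) is taken up by lowering the boost and, if necessary, by a control valve.

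Every feasible design of the expansion model in [17] with potentials in $[0,\Pi]$ carries $b$. The definition also covers the closed mode of a compressor and a bypass in its own direction. A two-way bypass is modeled as a parallel pipe.

**Definition 3.2 (Zones and recirculation).** Consider only the arcs with $z_a>0$. The *zones* are the connected components of the graph formed by $V$ and the pipes. A compressor is *recirculating* if its tail can be reached from its head, using pipes in either direction and compressors forwards. We set

$$\rho:=1+\max_{Z\text{ zone}}\big|\{\text{recirculating compressors with head in }Z\}\big|,$$

and let $\kappa$ be the smallest number that is at least $1$ and satisfies $\kappa\gamma_a\ge\Pi$ for all compressors.

Running times count operations on real numbers, including powers and logarithms, at unit cost.

In an undirected graph with capacities $c$, a flow $h$ has *congestion* $\max_e|h_e|/c_e$. By Gale's theorem [8], a balanced vector $e$ can be routed with congestion at most $\vartheta$ if and only if $|e(S)|\le\vartheta\,c(\delta(S))$ for all node sets $S$. We use two further results.

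**Theorem 3.3 (Räcke [23]).** *For a connected undirected graph with $n'$ nodes and positive capacities $c$, one can compute in polynomial time a unit flow $Q_{ij}$ between every pair of nodes with the following property. If demands $D_{ij}\ge0$ can be routed as a multicommodity flow with congestion $\vartheta$, then every edge $e$ satisfies*
$$\sum_{ij}D_{ij}|Q_{ij}(e)|\le O(\log n')\,\vartheta\, c_e .$$

**Theorem 3.4 (McDiarmid [20]).** *Let $Y$ be a function of independent random variables that changes by at most $L_i$ when the $i$-th variable is changed. Then for $\zeta>0$,*
$$\Pr[Y\ge \mathbb EY+\zeta]\le\exp\Big(-2\zeta^2\big/\sum_iL_i^2\Big).$$

## 4 Level Cuts

Add two nodes $s$ and $t$. For $b_v>0$ add a *terminal arc* $(s,v)$, and for $b_v<0$ add a terminal arc $(v,t)$, in both cases with capacity $u_a:=|b_v|$. For $a\in A$ put

$$u_a:=z_a\mu_a(\Pi+\gamma_a)^{1/r}.$$

Compressors and terminal arcs are called *active*.

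**Definition 4.1 (Level cut).** A *level function* is a map $\varphi:V\cup\{s,t\}\to[0,1]$ with $\varphi_s=0$ and $\varphi_t=1$. It has *order* $k$ if its values are multiples of $1/k$. Let $A(\varphi)$ be the set of active arcs $(i,j)$ with $\varphi_i<1$ and $\varphi_j>0$. The *level-cut inequality* of $\varphi$ is

$$\operatorname{cut}(\varphi):=\sum_{a=(i,j)\in A^p}u_a|\varphi_i-\varphi_j|^p+\sum_{a\in A(\varphi)}u_a\ \ge\ F.\tag{2}$$

Let $X$ and $Y$ be the sets of nodes of $V$ at levels $0$ and $1$. Then (2) reads

$$\Pi^{1/r}\!\!\sum_{a=(i,j)\in A^p}\!\!\mu_a|\varphi_i-\varphi_j|^p z_a+\!\!\sum_{\substack{a=(i,j)\in A^c\\ i\notin Y,\ j\notin X}}\!\!\mu_a(\Pi+\gamma_a)^{1/r}z_a\ \ge\ b^+(X)-b^-(V\setminus Y).$$

A level function of order $k$ encodes $k$ nested $(X,Y)$-cuts. If these are arc-disjoint and there are no compressors, we recover the inequalities of [4]. In [17], a compressor between the outermost cuts receives a credit derived from its boost. Here the credit is its capacity.

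Allowing the cuts to overlap is essential. Take $\Pi=1$, a path of $q$ pipes of conductance $1$, and one pipe of conductance $q^{-1/r}$ joining its ends. Disjoint cut sequences between the ends have length one, and they permit the flow value $1$. The true maximum is $2q^{-1/r}$.

### 4.1 Routes and validity

We first relax the model by allowing each flow path to choose its own potentials.

**Definition 4.2 (Routes and packings).** A *route* is an $s$-$t$ walk that uses each active arc at most once, and only forwards. The part between two consecutive active arcs is a *leg*. Each leg must be a simple path of pipes, possibly a single node. The route also specifies a *drop* $\delta>0$ for each traversal of a pipe, and the drops on each leg sum to at most $1$.

A route puts *load* $1$ on each of its active arcs, and load $\delta^{-1/r}$ on a pipe for each traversal with drop $\delta$. A *packing* assigns weights $\lambda_R>0$ to finitely many routes $R$ so that the weighted load of each arc $a$ is at most $u_a$. Its *value* is $\sum_R\lambda_R$.

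**Lemma 4.3.** *The value of a packing is at most $\operatorname{cut}(\varphi)$ for every level function $\varphi$.*

*Proof.* Price a unit of load at $|\varphi_i-\varphi_j|^p$ on a pipe $(i,j)$, at $1$ on the arcs of $A(\varphi)$, and at $0$ elsewhere. It suffices to show that every route costs at least $1$.

This is clear if the route meets $A(\varphi)$. Otherwise, take its first active arc whose head has positive level. The tail of this arc has level $1$, so it is not $s$. The preceding active arc has its head at level $0$. Hence the level differences $x_a$ on the leg between these two arcs sum to at least $1$. Hölder's inequality gives

$$1\le\sum_a x_a\le\Big(\sum_a x_a^p\delta_a^{-1/r}\Big)^{1/p}\Big(\sum_a\delta_a\Big)^{1/(r+1)}.$$

So this leg costs at least $1$. $\square$

**Proposition 4.4.** *A design that carries $b$ satisfies all level-cut inequalities.*

*Proof.* Extend $f$ to the terminal arcs and decompose it into $s$-$t$ paths and cycles. Discard the cycles. Give each pipe $a$ traversed from $i$ to $j$ the drop $\delta=(\pi_i-\pi_j)/\Pi$, which is positive by (1). The drops on a leg telescope to at most $1$. By (1), we have $|f_a|\delta^{-1/r}\le u_a$ on pipes and $f_a\le u_a$ on compressors. The paths therefore form a packing of value $F$, and Lemma 4.3 applies. $\square$

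### 4.2 Minimum-cut separation

**Proposition 4.5.** *A level function of order $k$ minimizing $\operatorname{cut}(\varphi)$ can be found by one minimum $s$-$t$ cut computation in a graph with $kn+2$ nodes.*

*Proof.* Use the nodes $s$, $t$ and $(v,l)$ for $v\in V$ and $l=1,\dots,k$. Read $(s,l)$ as $s$ and $(t,l)$ as $t$. Add arcs $(v,l)\to(v,l+1)$ of infinite capacity. Finite cuts then correspond bijectively to level functions of order $k$, with $(v,l)$ on the source side exactly when $k\varphi_v<l$.

For an active arc $a=(i,j)$, add an arc $(i,k)\to(j,1)$ of capacity $u_a$. It is cut exactly when $a\in A(\varphi)$.

Put $\Delta_0:=1$ and $\Delta_l:=(l+1)^p-2l^p+(l-1)^p\ge0$ for $l\ge1$. For each pipe $a$, both orders $(i,j)$ of its ends, and all $l\le l'$, add an arc $(i,l)\to(j,l')$ of capacity $u_ak^{-p}\Delta_{l'-l}$. It is cut exactly when $k\varphi_i<l\le l'\le k\varphi_j$. With $q=k|\varphi_i-\varphi_j|$, the pipe contributes

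$$u_ak^{-p}\sum_{l=0}^{q-1}(q-l)\Delta_l=u_a(q/k)^p.$$

Hence the capacity of the cut is $\operatorname{cut}(\varphi)$. $\square$

The terminal sets $X$ and $Y$ are chosen by the minimum cut itself.

## 5 Sufficiency of Level Cuts

Throughout this section, $z$ satisfies the level-cut inequalities of all orders $k\le2n+2$, and $\varepsilon\in(0,1/2]$. We delete the arcs with $z_a=0$.

The construction has four steps. First we obtain a packing of routes. Its legs may overlap in long chains, so that no single potential vector serves them all. Second, we partition each zone into well-connected clusters. Third, we assign one of polylogarithmically many heights to each cluster and make all flow on pipes between clusters run downhill. The required changes have random signs and are repaired in the entire network at once. They cancel instead of accumulating from zone to zone. Finally, we bound the potential differences inside each cluster.

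### 5.1 From cuts to routes

Put $\hat u_a:=112\,u_a$ on pipes and $\hat u_a:=u_a$ on active arcs.

**Lemma 5.1.** *Suppose that nonnegative prices per unit of load make every route cost at least $1$. Then the capacity vector $\hat u$ costs at least $F$.*

*Proof.* We first show that every level function $\varphi$ satisfies

$$4\sum_{a=(i,j)\in A^p}u_a|\varphi_i-\varphi_j|^p+\sum_{a\in A(\varphi)}u_a\ge F.\tag{3}$$

There are at most $n+1$ gaps $g_l$ between consecutive values of $\varphi$. Put $k_l:=\lfloor(2n+2)g_l\rfloor$ and $k:=\sum_lk_l\in[n+1,2n+2]$. Replacing each $g_l$ by $k_l/k\le 2g_l$ gives a level function $\varphi'$ of order $k$ with $A(\varphi')\subseteq A(\varphi)$. Since $p\le2$, inequality (2) for $\varphi'$ implies (3).

Write the prices as $\ell_a^p$ on pipes and $q_a$ on active arcs. By continuity we may assume $\ell_a>0$. Let $\operatorname{dist}$ denote the $\ell$-distance along pipes. A leg from $v$ to $i$ can achieve the price $\operatorname{dist}(v,i)^p$ by following a shortest path with drops proportional to $\ell$.

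Put $P(s):=0$. For $v\neq s$, let $P(v)\in[0,\infty]$ be the least price of a walk from $s$ that ends with an active arc into $v$, with legs priced in this way. Repetitions of active arcs can be cut out, so $P(t)\ge1$. For $\theta\in(0,1)$ define

$$\chi_\theta(i):=\min_{v:\,P(v)<\theta}\frac{\operatorname{dist}(v,i)}{(\theta-P(v))^{1/p}},\qquad \varphi^\theta_i:=\min\{1,\max\{0,2\chi_\theta(i)-1\}\}.$$

Since $\chi_\theta(s)=0$ and $\chi_\theta(t)=\infty$, each $\varphi^\theta$ is a level function. We integrate (3) over $\theta$.

*Active arcs.* Let $a=(i,j)\in A(\varphi^\theta)$. Since $\chi_\theta(i)<1$, some $v$ satisfies $P(v)+\operatorname{dist}(v,i)^p<\theta$. Hence $P(j)<\theta+q_a$. Since $\chi_\theta(j)>0$, we also have $P(j)\ge\theta$. These values of $\theta$ form a set of measure at most $q_a$.

*Pipes.* Fix a pipe $a=(i,j)$. The function $\chi^*(\theta):=\min\{\chi_\theta(i),\chi_\theta(j)\}$ is nonincreasing. Where $\chi^*\ge1$, both ends have level $1$.

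Consider the interval $I$ on which $1/4<\chi^*<1$, and let $v_\theta$ be a node attaining the minimum that defines $\chi^*(\theta)$. In the interior of $I$, the function $\chi^*$ is locally the minimum of finitely many smooth positive functions. Hence, almost everywhere on $I$,

$$-(\ln\chi^*)'=\frac1{p\,(\theta-P(v_\theta))}.$$

The triangle inequality gives $|\varphi_i^\theta-\varphi_j^\theta|^p\le(2\ell_a)^p/(\theta-P(v_\theta))$. So $I$ contributes at most $(2\ell_a)^p\,p\ln4$ to $\int|\varphi_i^\theta-\varphi_j^\theta|^p\,d\theta$.

Finally, suppose $\chi^*(\theta_0)\le1/4$. For $\theta\ge\theta_0+(4\ell_a)^p$, the node attaining the minimum at $\theta_0$ shows that $\chi_\theta(i),\chi_\theta(j)\le1/2$. Both ends then have level $0$. So the range $\chi^*\le 1/4$ contributes at most $(4\ell_a)^p$.

The two contributions sum to at most $28\,\ell_a^p$. Integrating (3) yields $F\le112\sum_{A^p}u_a\ell_a^p+\sum_{\text{active}} u_aq_a$. $\square$

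**Lemma 5.2.** *Let $\varepsilon_1:=\varepsilon/(4B)$. There is a packing for the capacities $\hat u$ in which every route has weight at least $\varepsilon_1F/(N+1)$, and every terminal arc $a$ has load at least $(1-\varepsilon/2)u_a$.*

*Proof.* Let $\mathcal K$ be the set of vectors that dominate a convex combination of load vectors of routes. If $\hat u/F$ were outside the closure of $\mathcal K$, a separating hyperplane would give prices contradicting Lemma 5.1. Since $\hat u>0$, it follows that $\hat u/((1-\varepsilon_1)F)\in\mathcal K$.

There are at most $N$ arcs, including terminal arcs. By Carathéodory's theorem, there is a packing of value $(1-\varepsilon_1)F$ with at most $N+1$ routes. Discarding the routes of weight below $\varepsilon_1F/(N+1)$ leaves value at least $(1-2\varepsilon_1)F$. The terminal arcs at $s$ have total capacity $F$, and so do those at $t$. Each terminal arc $a$ therefore has slack at most $2\varepsilon_1F\le\varepsilon u_a/2$. $\square$

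Fix such a packing, and delete the nodes and arcs that lie on no route. What remains of a zone is still called a zone. Choose the unit of flow so that $\varepsilon_1F/(N+1)=\rho$. Then every route has weight at least $\rho$.

A route has at most $\rho$ legs in any one zone. Indeed, its legs there after the first are entered through distinct recirculating compressors.

Let $c_a$ be the total weight of all traversals of arc $a$. From now on, the *capacity* of $a$ means $c_a$. For a pipe $a$, a node $v$, and a subset $S$ of a zone, define

$$d_a:=(c_a/\hat u_a)^r,\qquad m_v:=\frac1\rho\sum_{a\text{ active with head }v}c_a,\qquad w(S):=m(S)+c(\delta(S)\cap A^p).$$

Let $\nu(S)$ be the total weight of the legs that contain a node of $S$. Put $W:=(1+2\rho n)F$.

**Lemma 5.3.** *Every pipe has $d_a\le1$. Every nonempty subset $S$ of a zone satisfies*

$$\sum_{\text{pipes }a\text{ with an end in }S}c_ad_a\le\nu(S),\qquad \rho\le\nu(S)\le\rho\,w(S).\tag{4}$$

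*In particular, $w(S)\ge1$. Every partition of a zone into sets $C$ satisfies $\sum_Cw(C)\le W$.*

*Proof.* Sum over the traversals of a pipe $a$, with weights $\lambda$ and drops $\delta$. Hölder's inequality gives

$$c_a^{r+1}\le\Big(\sum\lambda\delta^{-1/r}\Big)^r\sum\lambda\delta\le\hat u_a^r\sum\lambda\delta.$$

Thus $c_ad_a\le\sum\lambda\delta\le c_a$. The drops on a leg sum to at most $1$, which proves the first part of (4).

Every node lies on a leg, so $\nu(S)\ge\rho$. A leg meeting $S$ either starts in $S$ or enters it through a pipe, so $\nu(S)\le\rho w(S)$.

Finally, $m(Z)\le F$ for each zone $Z$, and the pipes of $Z$ have total capacity at most $\rho nF$. $\square$

We now fix the parameters. Put

$$\Lambda:=1+\ln W,\qquad J:=1+\lfloor\log_2W\rfloor,\qquad\zeta:=\varepsilon/14.$$

Then $W\ge 24N$ and $\Lambda=O(\log(NB/\varepsilon))$. Let $\eta:=\eta_0\Lambda$, where the absolute constant $\eta_0\ge1$ is so large that $\eta$ bounds the factor in Theorem 3.3 for graphs with at most $2n+1$ nodes. Finally, put

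$$\tau:=\frac{\zeta^2}{128\,\eta^2\Lambda^2},\qquad K:=\lceil\eta/\zeta\rceil,\qquad M:=26/\tau.$$

In particular, $16\tau\Lambda\le\varepsilon$.

### 5.2 Stable partitions

Suppose each zone is partitioned into *clusters*. A pipe is a *link* if its ends lie in different clusters, and *inner* otherwise. Let $\omega_v$ be $m_v$ plus the capacity of the links at $v$. Then $\omega(C)=w(C)$ for each cluster $C$. We write $c(S,S')$ for the capacity of the pipes between $S$ and $S'$.

**Lemma 5.4.** *Each zone has a partition with the following properties.*

- **(P1)** *For every cluster $C$ and every $S\subseteq C$, we have $c(S,C\setminus S)\ge\frac\tau4\min\{\omega(S),\omega(C\setminus S)\}$.*
- **(P2)** *For distinct clusters $C,C'$, we have $c(C,C')\le\tau\Lambda\min\{w(C),w(C')\}$.*
- **(P3)** *For every family $\mathcal C$ of clusters, the links between members of $\mathcal C$ have total capacity at most $\tau\Lambda\sum_{C\in\mathcal C}w(C)$.*

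*Starting from any partition, splitting along violations of (P1) and merging along violations of (P2) or (P3) terminates after at most $12W/\tau$ steps.*

*Proof.* Let $\Theta(x):=x(1+\tau\ln x)$, and let $\Psi:=\sum_C\Theta(w(C))\in[0,2W]$. On $(0,W]$ we have $\Theta'\le1+\tau\Lambda\le2$. We show that each step lowers $\Psi$ by at least $\tau/6$.

*Splitting.* Suppose that $x:=\omega(S)\le y:=\omega(C\setminus S)$ and $c':=c(S,C\setminus S)<\tau x/4$. The two parts have weights $x+c'$ and $y+c'$. Since $x+c'\ge1$, we have $x\ge1/2$. The change in $\Psi$ is at most

$$4c'-\tau x\ln\frac{x+y}{x}-\tau y\ln\frac{x+y}{y}\ \le\ \tau x(1-2\ln2)\ \le\ -\tau/6.$$

*Merging.* Let a family $\mathcal C$ have total weight $x$, and let the links between its members have capacity $c'$. The union has weight $x-2c'\ge1$, and $\Theta(x-2c')\le\Theta(x)-2c'$. The change in $\Psi$ is therefore at most

$$-2c'+\tau\sum_{C\in\mathcal C}w(C)\ln\frac{x}{w(C)}.$$

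The sum is at most $\Lambda x$. For two clusters of weights $x_1\le x_2$, it is at most $x_1\ln W+x_2\ln(1+x_1/x_2)\le\Lambda x_1$. So merging along a violation of (P2) or (P3) lowers $\Psi$ by at least $\tau\Lambda$. $\square$

Fix such a partition for every zone. Within each zone, we arrange the clusters in *layers*. Let $\mathcal C_1$ consist of all its clusters. Layer $l$ consists of those $C\in\mathcal C_l$ whose links to other members of $\mathcal C_l$ have capacity at most $4\tau\Lambda w(C)$. The remaining clusters form $\mathcal C_{l+1}$. By (P3), the total weight at least halves in each round, so there are at most $J$ layers.

Let $E(C)$ be the set of links joining $C$ to clusters in the same or a later layer. By construction,

$$c(E(C))\le4\tau\Lambda\,w(C).\tag{5}$$

### 5.3 A downhill circulation

We build an undirected graph $H$ with capacities $c$.

- Identify $s$ and $t$ to form a *root*, and keep all active arcs and inner pipes.
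- Add a *center* for each cluster. Reattach every link to the centers of its two clusters.
- Join each node $v$ with $\omega_v>0$ to the center of its cluster by a *spoke* of capacity $\omega_v$.

Replace each traversal of a link in a route by the corresponding sequence of spoke, link and spoke. The routes become closed walks through the root. Their traversals of an edge $e$ have total weight at most $c_e$. Their weighted sum is a circulation $h^0$ with $|h^0_e|\le c_e$ on all edges and $h^0_a=c_a$ on active arcs. The graph $H$ is connected and has at most $2n+1$ nodes and $2N$ edges.

**Lemma 5.5.** *Regard each link $a$ as a demand of size $c_a$ between its two centers. For every cluster $C$, the demands in $E(C)$ can be routed in $H$ with congestion at most $16\tau\Lambda$.*

*Proof.* Let $Z$ be the zone of $C$. Consider a node set $S$ of $H$ that does not contain the root. Let $\mathcal C$ be the family of clusters in $Z$ whose centers lie in $S$. Let $U$ be their union and $x$ their total weight. Then

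$$x=2c(\text{links within }\mathcal C)+c(\text{links leaving }\mathcal C)+m(U\setminus S)+m(U\cap S).$$

By (P3), the first term is at most $x/2$. The links leaving $\mathcal C$ and the spokes at $U\setminus S$ all belong to $\delta_H(S)$. So the next two terms sum to at most $c(\delta_H(S))$.

A route $R$ has at most $\rho$ legs in $Z$, so it contributes at most $\lambda_R$ to $m(U\cap S)$. If it contributes at all, it crosses $\delta_H(S)$. The last term is therefore also at most $c(\delta_H(S))$.

Hence $x\le4c(\delta_H(S))$. By Gale's theorem, the centers of all clusters $C'\subseteq Z$ can simultaneously send $w(C')$ units to the root with congestion $4$. By (5) and (P2), the demands of $E(C)$ at the center of any $C'\subseteq Z$ total at most $4\tau\Lambda w(C')$. Routing each demand through the root proves the claim. $\square$

**Proposition 5.6.** *There are integer heights $y_C\in[-JK,JK]$ and a circulation $h$ in $H$ such that:*

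1. *$|h_a-c_a|\le\varepsilon c_a/2$ on active arcs;*
2. *$|h_e|\le2c_e$ on inner pipes and spokes;*
3. *$|h_a|\le4c_a$ on links, and any nonzero flow on a link runs from a cluster to one of strictly smaller height.*

*Proof.* For a link $a$, let $Q_a$ be the unit flow between its centers given by Theorem 3.3. For an edge $e$ of $H$, put

$$L_C(e):=\frac1{c_e}\sum_{a\in E(C)}c_a|Q_a(e)|.$$

Lemma 5.5 gives $L_C(e)\le16\eta\tau\Lambda$. The demands of all links, in all zones together, can be routed on the links themselves with congestion $1$. Thus $\sum_ac_a|Q_a(e)|\le\eta c_e$. Each link lies in at most two sets $E(C)$, so $\sum_CL_C(e)\le2\eta$. Consequently,

$$\sum_CL_C(e)^2\le32\eta^2\tau\Lambda=\frac{\zeta^2}{4\Lambda}.\tag{6}$$

*Ranks.* Give each cluster in layer $l$ an independent, uniformly random rank in $\{(l-1)K+1,\dots,lK\}$. Let $T$ be the set of links joining clusters of equal rank.

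For a fixed edge $e$, the variable $\sum_{a\in T}c_a|Q_a(e)|/c_e$ has mean at most $\eta/K\le\zeta$. Changing the rank of $C$ affects only links within the layer of $C$, and so changes the variable by at most $L_C(e)$. By (6) and Theorem 3.4, the variable exceeds $2\zeta$ with probability at most $\exp(-8\Lambda)$. With probability at least $1/2$, it is at most $2\zeta$ for all edges. Fix such ranks.

The flow $Q_a$ sends one unit across every cut containing $a$. Summing over the edges of a cut therefore gives

$$c(T\cap\delta_H(S))\le2\zeta\,c(\delta_H(S))\quad\text{for all }S.\tag{7}$$

*Signs.* The *owner* of a link $a\notin T$ is its cluster of smaller rank. Orient $a$ and $Q_a$ away from the owner. The links owned by $C$ belong to $E(C)$.

Choose independent uniform signs $\sigma_C\in\{-1,1\}$, and let $\sigma_a$ be the sign of the owner of $a$. Define

$$y_C:=\sigma_C\,(JK+1-\operatorname{rank}(C)).$$

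The owner has the larger absolute height. It is therefore the higher end of $a$ if $\sigma_a=1$, and the lower end if $\sigma_a=-1$.

Let $\Xi:=\sum_{a\notin T}\sigma_ac_aQ_a$, where the sum runs over links. The variable $\Xi_e/c_e$ has mean zero and changes by at most $2L_C(e)$ when $\sigma_C$ changes. By (6) and Theorem 3.4,

$$\Pr\big[|\Xi_e|>\zeta c_e\big]\le2\exp(-2\Lambda).$$

With probability at least $1/2$, we have $|\Xi_e|\le\zeta c_e$ on all edges. Fix such signs.

*The circulation.* Let $\mathbf 1_a$ be the unit flow on link $a$. Since $\mathbf 1_a-Q_a$ is a circulation, so is

$$h^1:=h^0+2\sum_{a\notin T}\sigma_ac_a\mathbf 1_a-2\,\Xi.$$

On $T$ we have $|h^1_a|\le2c_a$. Set the flow on $T$ to zero. By (7), the resulting imbalance of any node set $S$ is at most

$$4\zeta\,c(\delta_H(S))\le5\zeta\,c(\delta_H(S)\setminus T).$$

By Gale's theorem, a flow of congestion at most $5\zeta$ in $H-T$ restores conservation. Call the resulting circulation $h$.

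Outside $T$, it differs from $h^0+2\sum_{a\notin T}\sigma_ac_a\mathbf 1_a$ by at most $7\zeta c_e=\varepsilon c_e/2$ on each edge $e$. This proves 1 and 2. On a link $a\notin T$, it gives $c_a/2\le\sigma_ah_a\le4c_a$, which proves 3. $\square$

### 5.4 Potentials inside a cluster

**Lemma 5.7.** *Let $h'$ be a flow on the inner pipes of a cluster $C$ with $|h'_a|\le Mc_a$. Let $g$ be a flow on these pipes with the same net outflow as $h'$ at every node. Suppose that $\psi\in\mathbb R^C$ satisfies the following for every inner pipe $a$ and both orders $(i,j)$ of its ends:*

- *if $g$ sends positive flow from $i$ to $j$ on $a$, then $\psi_i>\psi_j$;*
- *if $\psi_i-\psi_j>d_a$, then $g$ sends at least $2Mc_a$ from $i$ to $j$ on $a$.*

*Then $\max\psi-\min\psi\le40\rho J/\tau$.*

*Proof.* Let $S_\theta:=\{v\in C:\psi_v>\theta\}$. No flow of $g$ enters $S_\theta$. The flow leaving it equals the net outflow under $h'$, which is at most $Mc(S_\theta,C\setminus S_\theta)$. Call a pipe $a=(i,j)$ *flat* if $|\psi_i-\psi_j|\le d_a$. Every other pipe in the cut carries at least $2Mc_a$. So flat pipes make up at least half of $c(S_\theta,C\setminus S_\theta)$.

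Let $\theta_0$ be a median of $\psi$ with respect to $\omega$. For $\theta\ge\theta_0$, (4) and (P1) give

$$\nu(S_\theta)\le\rho\big(\omega(S_\theta)+c(S_\theta,C\setminus S_\theta)\big)\le\frac{5\rho}\tau\,c(S_\theta,C\setminus S_\theta).$$

Put $\Delta:=20\rho/\tau$. Integrate the capacity of the flat pipes in the cut over the thresholds in $[\theta,\theta+\Delta]$. A flat pipe $a$ is cut for a set of thresholds of measure at most $d_a$, and only if it has an end in $S_\theta$. Since $\nu$ is monotone, we obtain

$$2\,\nu(S_{\theta+\Delta})=\frac{\Delta\tau}{10\rho}\,\nu(S_{\theta+\Delta})\le\sum_{\text{pipes }a\text{ with an end in }S_\theta}c_ad_a\le\nu(S_\theta).$$

Thus $\nu(S_{\theta_0+J\Delta})\le\rho W2^{-J}<\rho$, and this set is empty by (4). The same argument for $-\psi$, $-g$ and $-h'$ gives $\psi\ge\theta_0-J\Delta$. $\square$

### 5.5 The main theorem

**Theorem 5.8 (Sufficiency of level cuts).** *Let $z$ satisfy the level-cut inequalities for $b$ of all orders $k\le2n+2$, and let $\varepsilon\in(0,1/2]$.*

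1. *There is a balanced vector $b'$ with $|b'_v-b_v|\le\varepsilon|b_v|$ for all $v$ such that $z$ carries $b'/\Gamma$ in the sense of Definition 3.1, where*
$$\Gamma=O\Big((\kappa\rho)^{1/r}\,\varepsilon^{-2-3/r}\,\log^{4+7/r}\frac{NB}\varepsilon\Big).$$
2. *The flow can be chosen so that, in each zone, the total flow on throttled pipes is at most $\varepsilon$ times the flow entering the zone through entries and compressors.*
3. *A vector $b'$, a flow and potentials as in 1 can be computed in expected time polynomial in $N$, $B$ and $1/\varepsilon$.*

*Proof.* 1.: Take $h$ and $y$ from Proposition 5.6. Put the flow $h$ on the active arcs, inner pipes and links, with the links at their original ends.

The excess $e_v$ at a node $v$ is the net inflow on the links at $v$ minus the flow toward $v$ on its spoke. Hence $|e_v|\le6\omega_v$. Conservation at the center of a cluster $C$ gives $e(C)=0$. By (P1), every $S\subseteq C$ satisfies

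$$|e(S)|\le6\min\{\omega(S),\omega(C\setminus S)\}\le\frac{24}\tau\,c(S,C\setminus S).\tag{8}$$

So the excess can be routed within each cluster with congestion $24/\tau$. We obtain an $s$-$t$ flow $h'$ that agrees with $h$ on active arcs and links and has $|h'_a|\le Mc_a$ on inner pipes.

Let $b'$ be the balance vector given by the flow on the terminal arcs. Lemma 5.2 and Proposition 5.6 give $|b'_v-b_v|\le\varepsilon|b_v|$.

Each cluster is connected, by (P1) and because $w(S)\ge1$ for nonempty $S$. Replace $h'$ on its inner pipes by the passive potential-based flow with the same net outflows, which exists by [3]. We scale the potentials $\psi$ of this flow $g$ so that

$$\operatorname{sign}(g_a)|g_a|^r=(2M\hat u_a)^r(\psi_i-\psi_j)\qquad\text{for inner pipes }a=(i,j).$$

Since $d_a=(c_a/\hat u_a)^r$, Lemma 5.7 applies. After a shift in each cluster,

$$0\le(2M)^r\psi_v\le D_0:=(2M)^r\cdot40\rho J/\tau.$$

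Set $g:=h'$ on all other arcs, and define $\tilde\pi_v:=(2M)^r\psi_v+2D_0y_C$ for $v\in C$. These values lie in an interval of length $D:=(4JK+1)D_0$. Every pipe $a$ with nonzero flow from $i$ to $j$ satisfies

$$|g_a|^r\le\hat u_a^r(\tilde\pi_i-\tilde\pi_j).\tag{9}$$

On inner pipes this holds with equality. On a link the flow runs downhill, so $\tilde\pi_i-\tilde\pi_j\ge D_0\ge4^r$, while $|g_a|\le4c_a\le4\hat u_a$.

Now put

$$\Gamma:=112\,(2\kappa D)^{1/r},\qquad f:=g/\Gamma,\qquad\pi:=\frac{\Pi}{2\kappa D}\,(\tilde\pi-\min\tilde\pi).$$

Deleted arcs are closed, and deleted nodes receive potential $0$. All potentials lie in $[0,\Pi/(2\kappa)]$. On pipes, (9) becomes (1), with equality on inner pipes.

On a compressor $a=(i,j)$, we have $0\le g_a\le2u_a$ and $\Pi+\gamma_a\le2\kappa\gamma_a$. Therefore

$$f_a^r\le(z_a\mu_a)^r\,\gamma_a/2\le(z_a\mu_a)^r(\pi_i-\pi_j+\gamma_a).$$

Thus $z$ carries $b'/\Gamma$. Finally, $D=O(\rho J^2K\tau^{-r-1})$ with $J=O(\Lambda)$, $K=O(\Lambda/\varepsilon)$ and $1/\tau=O(\Lambda^4/\varepsilon^2)$. This gives the stated bound on $\Gamma$.

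2.: Among the pipes, only links can be throttled. Let $c'$ be the total capacity of the links in a zone $Z$. By (P3), $c'\le\tau\Lambda(m(Z)+2c')$, so $c'\le2\tau\Lambda m(Z)$. Under $g$, the links therefore carry at most $8\tau\Lambda m(Z)$ in total. The active arcs with head in $Z$ carry at least $m(Z)/2$. The claim follows from $16\tau\Lambda\le\varepsilon$.

3.: The method of Garg and Könemann [9] solves a packing problem with $N$ constraints within a factor $1-\varepsilon_1$. It makes $\operatorname{poly}(N,1/\varepsilon_1)$ calls to an oracle that returns a cheapest column for given positive prices. Here the cheapest leg from $v$ to $i$ costs exactly $\operatorname{dist}(v,i)^p$, by Hölder's inequality. So the oracle is the shortest path computation in Lemma 5.1. The argument of Lemma 5.2 works for every $\varepsilon_1>0$, so the supremum of the packing values is $F$. We thus obtain a packing of value at least $(1-\varepsilon_1)F$, which linear algebra reduces to $N+1$ routes.

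Start with an arbitrary partition. Violations of (P2) are found by inspection. Finding a violation of (P3) is a weighted densest subgraph test, which takes one minimum cut computation. Once (P2) and (P3) hold, carry out Proposition 5.6, whose proof does not use (P1). Each of its two random choices can be checked and succeeds with probability at least $1/2$.

Next, try to route the excess within each cluster by a maximum flow computation. If this fails, we find a set violating (8), and hence (P1).

Otherwise, in place of the passive flow, compute in each cluster a flow $g$ that minimizes $\sum_ad_a|g_a|$ subject to $|g_a|\le2Mc_a$ and the prescribed net outflows. Let $\psi$ be optimal dual potentials. By complementary slackness, flow from $i$ to $j$ implies $\psi_i-\psi_j\ge d_a$, and a difference above $d_a$ implies that the pipe is saturated. This gives the hypotheses of Lemma 5.7, as well as (9) on inner pipes. The proof of Lemma 5.7 uses (P1) only for the level sets of $\psi$, which we check directly.

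Whenever a violation of (P1) appears, split the cluster and repeat from the new partition. By Lemma 5.4, there are at most $12W/\tau$ splits and merges per zone. $\square$

For two nodes $v^+\ne v^-$, let $F^*$ be the supremum of the flow values that $z$ carries from $v^+$ to $v^-$. Let $\mathrm{MC}$ be the minimum of $\operatorname{cut}(\varphi)$ over the level functions of order at most $2n+2$ with $\varphi_{v^+}=0$ and $\varphi_{v^-}=1$. The terminal arcs do not contribute to these cuts.

**Corollary 5.9 (Approximate max-flow min-cut).** *In the model of Definition 3.1,*
$$F^*\le\mathrm{MC}\le O\big((\kappa\rho)^{1/r}\log^{4+7/r}N\big)\,F^*.$$
*A flow within this factor of $\mathrm{MC}$ can be computed in expected polynomial time.*

*Proof.* The first inequality is Proposition 4.4. If $\mathrm{MC}>0$, let $b$ send $\mathrm{MC}$ units from $v^+$ to $v^-$. A level function with $\varphi_{v^+}>0$ or $\varphi_{v^-}<1$ counts a terminal arc and so satisfies (2). All others of order at most $2n+2$ satisfy (2) by the definition of $\mathrm{MC}$. Apply Theorem 5.8 with $B=1$ and $\varepsilon=1/2$. The value $\mathrm{MC}$ is computed by Proposition 4.5 with infinite capacities on the terminal arcs. $\square$

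**Remark 5.10.** For network design, minimize the investment cost over binary $z$ subject only to the level-cut inequalities of order at most $2n+2$. This linear integer program has no flow or potential variables. By Proposition 4.4, it is a relaxation of the expansion problem. By Theorem 5.8, each of its solutions carries $b'/\Gamma$, where $\kappa$ and $\rho$ are the parameters of that solution.

## 6 Lower Bounds

**Theorem 6.1.** *There are families of networks with*

1. *$\kappa=\rho=1$ and $\mathrm{MC}/F^*=\Omega(\log^{1/r}N)$;*
2. *$\kappa=1$, $\rho=\Theta(N)$ and $\mathrm{MC}/F^*\ge(\rho/2)^{1/r}$;*
3. *$\rho=1$, $\kappa=\Theta(N)$ and $\mathrm{MC}/F^*\ge(\kappa/2)^{1/r}$.*

*Proof.* In all examples, $\Pi=1$ and $z_a=1$ for all arcs. We bound $\mathrm{MC}$ from below by exhibiting a packing and applying Lemma 4.3, with sufficiently large terminal capacities.

1.: Fix $k\ge1$. For $i=1,\dots,2^{k+1}$, let zone $Z_i$ be a path $v_{i,0},\dots,v_{i,k}$ whose $j$-th pipe has conductance $2^{-j}$. All compressors have $\mu_a=\gamma_a=1$. There is one from $v^+$ to $v_{i,0}$ for each $i\le2^k$. There is also one from $v_{i,j}$ to $v_{i+2^j,0}$ for all $i$ and $j=1,\dots,k$, where $v_{i',0}$ means $v^-$ for $i'>2^{k+1}$. Then $\kappa=\rho=1$ and $\log N=\Theta(k)$.

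Consider a carried flow of value $F'$, and let $f_{ij}$ be its value on the compressor leaving $v_{i,j}$. All flow in $Z_i$ runs away from $v_{i,0}$, and the $j$-th pipe carries at least $f_{ij}$. Hence $\sum_j(2^jf_{ij})^r\le1$, and Hölder's inequality gives $\sum_j2^jf_{ij}\le k^{1-1/r}$.

For each $l$ with $2^k<l\le2^{k+1}$, the whole flow leaves the set $\{v^+\}\cup Z_1\cup\dots\cup Z_l$. The compressor at $v_{i,j}$ leaves at most $2^j$ of these sets, and those at $v^+$ leave none. Thus

$$2^kF'\le\sum_{i,j}2^jf_{ij}\le2^{k+1}k^{1-1/r},$$

so $F^*\le2k^{1-1/r}$.

For each $j$ and each $i\le2^j$, take the route through $Z_i,Z_{i+2^j},Z_{i+2\cdot2^j},\dots$ with weight $2^{-j}/14$. In each of these zones, give pipe $l\le j$ the drop $\frac14 2^{-(j-l)/2}$. These drops sum to less than $1$. Every zone is visited by exactly one route for each $j$. Since $\delta^{-1/r}\le\delta^{-1}$, the load on pipe $l$ is at most

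$$\sum_{j\ge l}\frac{2^{-j}}{14}\cdot4\cdot2^{(j-l)/2}\le2^{-l}.$$

Every compressor has load less than $1$. The routes form a packing of value $k/14$, so $\mathrm{MC}/F^*\ge k^{1/r}/28$.

2.: Take a path of pipes $v_0,\dots,v_q$ from $v^+$ to $v^-$. At each inner node $v_i$, add a compressor with $\gamma_a=1$ to a new node $v_i'$, and a pipe from $v_i'$ back to $v_i$. All conductances are $1$, and $\rho=q$. The whole flow crosses each pipe of the path, so $F^*\le q^{-1/r}$. The route through all compressors has at most two pipes per leg. With drops $1/2$, it gives $\mathrm{MC}\ge2^{-1/r}$.

3.: Take a path of $q$ compressors with $\mu_a=1$ and $\gamma_a=1/q$, so that $\kappa=q$. Summing (1) along the path gives $F^*\le(2/q)^{1/r}$. The only route gives $\mathrm{MC}\ge1$. $\square$

## 7 Outlook

In networks with a common potential range, control valves, and strong compressors that do not recirculate, level cuts determine the throughput up to a polylogarithmic factor. For gas, the worst-case factor lies between $\Omega(\log^{1/2}N)$ and $O(\log^{15/2}N)$. The upper bound is far too large to predict the performance of the cuts in practice, and the correct exponent remains open.

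Two questions concern the model. Our construction may throttle compressors and the pipes between clusters. It would be valuable to know whether opening and closing arcs is enough, since the theorem would then apply to binary subdesigns without any added devices. It also remains open how much of the result survives when the nodes have different potential ranges.

## References

[1] V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan. Graph clustering using effective resistance. In *Innovations in Theoretical Computer Science*, 2018.

[2] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse. Wireless network information flow: A deterministic approach. *IEEE Transactions on Information Theory*, 57(4):1872–1905, 2011.

[3] G. Birkhoff and J. B. Diaz. Non-linear network problems. *Quarterly of Applied Mathematics*, 13(4):431–443, 1956.

[4] P. Börner, M. Klimm, A. Lutz, M. E. Pfetsch, M. Skutella, and L. Strubberg. Valid cuts for the design of potential-based flow networks. In *Integer Programming and Combinatorial Optimization*, pages 142–156, 2025.

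[5] C. Borraz-Sánchez, R. Bent, S. Backhaus, H. Hijazi, and P. Van Hentenryck. Convex relaxations for gas expansion planning. *INFORMS Journal on Computing*, 28(4):645–656, 2016.

[6] P. H. Chan, L. C. Lau, A. Schild, S. C. Wong, and H. Zhou. Network design for s-t effective resistance. arXiv:1904.03219, 2019.

[7] R. J. Duffin. The extremal length of a network. *Journal of Mathematical Analysis and Applications*, 5:200–215, 1962.

[8] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

[9] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37(2):630–652, 2007.

[10] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *ACM-SIAM Symposium on Discrete Algorithms*, 2021.

[11] M. Groß, M. E. Pfetsch, L. Schewe, M. Schmidt, and M. Skutella. Algorithmic results for potential-based flows: Easy and hard cases. *Networks*, 73(3):306–324, 2019.

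[12] J. Humpola, A. Fügenschuh, and T. Koch. Valid inequalities for the topology optimization problem in gas network design. *OR Spectrum*, 38(3):597–631, 2016.

[13] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336, 2003.

[14] A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian, and Y. Zhao. Eulerian graph sparsification by effective resistance decomposition. arXiv:2408.10172, 2024.

[15] J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. arXiv:0909.2859, 2009.

[16] R. Kolte, A. Özgür, and A. El Gamal. Capacity approximations for Gaussian relay networks. *IEEE Transactions on Information Theory*, 61(9):4721–4734, 2015.

[17] F. Kroner and I. Joormann. Valid inequalities for potential-based network design including compressors. Preprint.

[18] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

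[19] V. Maz'ya. *Sobolev Spaces*. Springer, 2nd edition, 2011.

[20] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[21] S. Misra, M. Vuffray, and M. Chertkov. Maximum throughput problem in dissipative flow networks with application to natural gas systems. arXiv:1504.02370, 2015.

[22] H. Räcke. Minimizing congestion in general networks. In *IEEE Symposium on Foundations of Computer Science*, pages 43–52, 2002.

[23] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *ACM Symposium on Theory of Computing*, pages 255–264, 2008.
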